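# Counting and Sampling Optimal Plans: An Approximation Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative reasoning about a planning task needs the number of its plans or a plan drawn uniformly at random. Exact counting is #P-hard, but estimates and almost uniform samples suffice for most purposes. We determine when these can be computed efficiently for the optimal plans of propositional tasks with unit costs, under every restriction on the types of operators.

Two classes are tractable. Both exclude prevail conditions and allow at most two effects per operator. For both, we give a randomized approximation scheme and an almost uniform sampler, building on the recent approximation scheme for perfect matchings in general graphs. For every other set of types, unless NP = RP, one cannot even estimate the probability of an operator within additive error 0.49. Hardness already occurs for tasks whose facets are trivial and whose optimal plans, taken up to reordering, have a d-DNNF of linear size. We also give a partial classification for plans of bounded length.

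## 1 Introduction

Speck et al. [2025] proposed to reason about the plan space of a task by counting. Their framework asks how many plans exist and how likely an operator is to occur in one. It also draws plans without bias, for example to obtain training data. They show that exact probability reasoning is hard, and they offer two responses: *facets*, which are cheaper but only qualitative, and compilation of a sequential SAT encoding into a d-DNNF, which may take exponential time.

This leaves open for which tasks quantitative reasoning is feasible at all. Hardness of exact counting does not settle the matter, since many #P-hard problems can be approximated and sampled efficiently. Nor is it clear whether a task with easy facets must be easy to sample, or whether a compact parallel encoding could replace the sequential one.

We answer these questions for optimal plans, that is, for the smallest length bound with a nonempty plan space. Throughout, tasks have Boolean variables, unit costs, and no conditional effects.

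**Contributions.**

1. We prove a *dichotomy* over all sets of operator types, with arbitrary initial states and goals. Either optimal plans can be counted and sampled to any accuracy in polynomial time, or even very coarse counting, sampling, and probability reasoning are NP-hard.
2. We give *algorithms* for the two tractable classes, which we call toggling and covering. They use the approximation scheme for perfect matchings of OpenAI [2026] (see also Liu and Meng [2026]), and such a scheme is necessary.
3. We show that *interleavings alone* make sampling hard, even when planning, facet reasoning, and the compilation of parallel plans are trivial.
4. For *arbitrary unary length bounds*, we give a three-way classification of the types in which every effect variable has a precondition. Its middle class is tied to counting exact matchings.

Table 1 summarizes the results. The main algorithmic difficulty is that different choices of operators can be ordered in very different numbers of ways. For toggling operators, we encode choice and order together as a perfect matching, and we prove a tight quadratic bound on the optimal length. For covering operators, we show that the ordering weights form a Lorentzian polynomial. On the hard side, these same weights encode vertex cover.

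| Operator types | Plans | Approximate counting | Ref. |
|---|---|---|---|
| toggling | optimal | FPRAS | Thm. 3 |
| covering | optimal | FPRAS | Thm. 3 |
| neither | optimal, or length ≤ ℓ | NP-hard | Thms. 3, 16 |
| toggling, no set roles, two-flip types write one common value | length ≤ ℓ | FPRAS | Thm. 16 |
| other toggling types without set roles | length ≤ ℓ | between bipartite and general exact matchings | Thm. 16 |
| containing {flip 1, set 1} | length ≤ ℓ | NP-hard | Prop. 17 |

*Table 1: Complexity of approximate plan counting. The bound ℓ is given in unary.*

### Related Work

Counting polynomially bounded plans is #P-complete [Speck et al., 2020]. Existing counters are exact and rely on compilation [Speck et al., 2025] or heuristic search [Speck, 2026]. Classifications by the form of operators have addressed plan existence and optimal planning [Bylander, 1994; Bäckström and Nebel, 1995; Bäckström et al., 2015]. Two of our three reductions for the dichotomy follow the style of Bylander's. We know of no earlier classification for approximate plan counting. Our models are the classifications of Schaefer [1978] and Dyer et al. [2010] for Boolean constraints.

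The orderings of a *single* partial order can be sampled efficiently [Karzanov and Khachiyan, 1991]. Shortest rearrangements of indistinguishable tokens can be found by matching [Yamanaka et al., 2018]. Our toggling algorithm takes the idea of turning time slices into perfect matchings from work on quantum ferromagnets [Bravyi and Gosset, 2017], and our length bound uses Pfaffians as in the theory of matchgates [Valiant, 2002]. The covering algorithm builds on Heilmann and Lieb [1972], Brändén and Huh [2020], Brändén et al. [2023], and Anari et al. [2019].

## 2 Preliminaries

**Classical Planning.** A *task* $\Pi=\langle\mathcal A,\mathcal O,\mathcal I,\mathcal G\rangle$ has Boolean variables $\mathcal A$, operators $\mathcal O$, an initial state $\mathcal I$, and a partial state $\mathcal G$, the goal. An operator $o$ consists of partial states $\mathrm{pre}_o$ and $\mathrm{eff}_o$. It applies in states that agree with $\mathrm{pre}_o$ and overwrites them with $\mathrm{eff}_o$. We assume that $\mathrm{eff}_o$ is nonempty and repeats no precondition. Our algorithms allow several named copies of an operator; our hardness proofs do not use them.

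A *plan* is an operator sequence leading from $\mathcal I$ to a state that agrees with $\mathcal G$. We write $\mathrm{Plans}_\ell(\Pi)$ for the plans of length at most $\ell$, $L(\Pi)$ for the least length of a plan, and $Z(\Pi)$ for the number of *optimal* plans, those of length $L(\Pi)$. An unsolvable task has $L=\infty$ and $Z=0$.

A *query* $Q$ is a property of plans that can be checked in polynomial time. For solvable $\Pi$, let $\mathbb P[\Pi,Q]$ be the fraction of optimal plans that satisfy $Q$, and $\mathbb P[\Pi,o]$ the fraction that contain $o$.

**Operator Types.** A variable $a$ mentioned by $o$ has one of the following *roles*, where $b\in\{0,1\}$:

- *test $b$* (a prevail condition): $\mathrm{pre}_o(a)=b$, and $o$ has no effect on $a$;
- *flip $b$*: $\mathrm{eff}_o(a)=b$ and $\mathrm{pre}_o(a)=1-b$;
- *set $b$*: $\mathrm{eff}_o(a)=b$, and $o$ has no precondition on $a$.

Flips and sets are *writes*. The *type* of $o$ is the multiset of its roles. For a set $\Gamma$ of types, a *$\Gamma$-task* is a task all of whose operators have a type in $\Gamma$.

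**Approximation.** An *FPRAS* approximates a count within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. An *almost uniform sampler* has the same time bound and outputs a distribution within total variation distance $\varepsilon$ of the uniform one. All randomized estimates below succeed with probability at least $3/4$, which we amplify by taking medians. Appendix A states the known results that we use.

**Example 1 (Running Example).** In task $\Pi_1$, the *lamp*, *screen*, and *sound* of a lecture hall are off and must be on. Operator *main* flips lamp and screen to 1. Operator *remote* sets screen to 1 and flips sound to 1. Operator *speaker* flips sound to 1. The optimal plans are

(i) main; remote, (ii) main; speaker, (iii) speaker; main.

Thus $\mathbb P[\Pi_1,\text{remote}]=1/3$, although remote belongs to one of only two operator sets.

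## 3 From Exact to Approximate Reasoning

**Definition 2.** Let $\Gamma$ be a set of types, each with no test and at most two writes. We call $\Gamma$

- *toggling* if every type with two writes consists of two flips, and
- *covering* if all writes in all types write the same value.

We use the same names for the corresponding tasks.

Toggling operators can move a token along an arc, and can create or remove tokens singly or in pairs. Task $\Pi_1$ is covering but not toggling. Proofs of statements marked ⋆ are given in Appendix B.

**Theorem 3 (⋆, Dichotomy).** *Let $\Gamma$ be a set of types.*

*(a) Suppose $\Gamma$ is toggling or covering. Then, on $\Gamma$-tasks, $L(\Pi)$ is computable in polynomial time and $Z(\Pi)$ has an FPRAS. On solvable $\Gamma$-tasks, the optimal plans have an almost uniform sampler, and $\mathbb P[\Pi,Q]$ can be estimated within additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

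*(b) Otherwise, fix $0<\eta<1/2$. Unless NP = RP, no randomized polynomial-time algorithm does any of the following:*

1. *approximate $Z(\Pi)$ within a factor $2^{|\mathcal O|^{1-\eta}}$ on all $\Gamma$-tasks;*
2. *estimate $\mathbb P[\Pi,o]$ within additive error $1/2-\eta$ on all solvable $\Gamma$-tasks;*
3. *sample optimal plans within total variation distance $1/2-\eta$ of uniform on all solvable $\Gamma$-tasks.*

Item 2 is sharp, because always answering $1/2$ has error at most $1/2$.

**Remark 4.** Take a graph with $2h$ vertices that has a perfect matching. Let each edge be an operator that flips both endpoints to 1, start with all variables 0, and require all to be 1. This task is both toggling and covering, and $Z(\Pi)$ is $h!$ times the number of perfect matchings. So exact counting is #P-hard in both classes [Valiant, 1979], and an FPRAS for either class yields one for perfect matchings in general graphs.

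## 4 Tractable Plan Spaces

### 4.1 Toggling Operators

Every step of an optimal plan changes the state. We may therefore replace each single set by the corresponding flip without changing the optimal plans. Next, add a *parity variable* $p$ with initial value 0 and no goal. Replace each single flip by two operators, which also flip $p$ to 0 and to 1, respectively. Exactly one of them applies whenever the original does, so this gives a length-preserving bijection between plans. In the resulting *paired* task, every operator consists of two flips.

For a word $w=w_1\cdots w_N$ of two-flip operators, define a graph $H(w)$ as follows.

- Each variable $a$ has a path on the vertices $(a,1),\dots,(a,2N+1)$, its *wire*. The last vertex is its *terminal*.
- If $w_i$ flips $a$ away from $\mathcal I(a)$, its *port* on $a$ is $(a,2i-1)$. If it flips $a$ back to $\mathcal I(a)$, its port is $(a,2i)$.
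- An *operator edge* $e_i$ joins the two ports of $w_i$.

For a state $s$, obtain $H(w,s)$ by deleting the terminal of every $a$ with $s(a)=\mathcal I(a)$.

**Lemma 5 (⋆).** *The map $M\mapsto\{i\mid e_i\in M\}$ is a bijection from the perfect matchings of $H(w,s)$ to the sets of positions whose subword leads from $\mathcal I$ to $s$.*

To use this graph, we need optimal plans to be short.

**Lemma 6 (⋆).** *A solvable toggling task with $n$ variables has $L(\Pi)\le n(n+1)/2$. This bound is attained for every $n$.*

Now let $w$ repeat the list of all operators many times. All optimal plans then occur as subwords of $w$ almost equally often, which gives the following result.

**Theorem 7 (⋆).** *On toggling tasks, $L(\Pi)$ is computable in polynomial time and $Z(\Pi)$ has an FPRAS.*

### 4.2 Covering Operators

By symmetry, assume that all writes write 1. If some variable is initially 1 and has goal 0, there is no plan. Otherwise, delete every operator that flips a variable with initial value 1 or writes a variable with goal 0, since no plan uses it. From then on, ignore all variables with initial value 1 or goal 0.

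The remaining variables start at 0. Let $R$ contain those with goal 1, and $F$ those without a goal. A sequence is a plan exactly if it writes every variable of $R$ and every flip is the first write of its variable.

Let $G$ be the multigraph on $R$ whose edges are the operators that write two variables of $R$. Let $\nu$ be its maximum matching size.

**Definition 8.** An *option* of $y\in R$ is an operator that writes $y$ and flips no other variable of $R$. Its *anchor* is the other variable that it writes, or $\bot$ if there is none. The option is *exclusive* if it flips its anchor, which then lies in $F$. Otherwise it is *shared*.

A *cover* consists of a matching $M$ of $G$ and one option for each $y\in R$ not matched by $M$, with at most one exclusive option per anchor. A *skeleton* is a cover with $|M|=\nu$.

Fix a skeleton and let $X=R\cup F\cup\{\bot\}$. The *leader* of $x\in X$, if there is one, is the edge of $M$ at $x$ or the chosen exclusive option anchored at $x$. An ordering of the skeleton's operators is *valid* if the leader of each $x$ precedes the chosen shared options anchored at $x$.

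Let $\beta_x$ be the number of chosen shared options anchored at $x$. Define the *load* $d\in\mathbb N^X$ by
$$d_x=\begin{cases}\beta_x+1&\text{if $x\in R$, or if $x\in F$ has a leader,}\\ \beta_x&\text{otherwise.}\end{cases}$$
All loads have the same sum $D=2|R|-2\nu$. We write $d!=\prod_x d_x!$ and $\xi^d=\prod_x\xi_x^{d_x}$.

**Lemma 9 (⋆).** *The task is solvable if and only if it has a skeleton, and one can then be found in polynomial time. In that case $L=L(\Pi)=|R|-\nu$, and optimal plans correspond bijectively to skeletons with a valid ordering. A skeleton has $L!\,\beta!/d!$ valid orderings.*

**Example 10.** Task $\Pi_1$ has two skeletons, both with $M=\{\text{main}\}$. Choosing remote for sound gives the anchor screen and one valid ordering. Choosing speaker gives the anchor $\bot$ and two valid orderings.

Let $q(d)$ be the sum of $\beta!$ over all skeletons with load $d$. By Lemma 9, exactly $L!\,q(d)/d!$ optimal plans have load $d$. There may be exponentially many loads, but the next two lemmas let us sample one.

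**Lemma 11 (⋆).** *Given $d\in\mathbb N^X$ with sum $D$ and $d_x\ge1$ on $R$, we can construct in polynomial time a multigraph $G_d$ with exactly $q(d)$ perfect matchings. Each of them determines a skeleton with load $d$, and each such skeleton arises $\beta!$ times.*

**Lemma 12 (⋆).** *For a solvable covering task, the polynomial $\sum_d q(d)\,\xi^d/d!$ is Lorentzian.*

Lemma 12 implies that a simple random walk on loads mixes rapidly, and Lemma 11 lets us approximate its transition probabilities.

**Theorem 13 (⋆).** *The optimal plans of solvable covering tasks have an almost uniform sampler.*

## 5 Intractable Plan Spaces

Call a task *short* if, after deleting any set of operators, no optimal plan repeats an operator. The next lemma reduces Theorem 3(b) to probability estimation on short tasks.

**Lemma 14 (⋆).** *Let $\Gamma\neq\emptyset$. An algorithm as in item 1 or item 3 of Theorem 3(b) yields a randomized polynomial-time estimate of $\mathbb P[\Pi,o]$ within $1/2-\eta/2$ on short solvable $\Gamma$-tasks.*

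There are three sources of hardness: a type with three writes, a test, and a two-write type that sets a value while some type writes the opposite value. The first and the last already make optimal planning hard. For tests, our reduction uses only the number of interleavings.

**Theorem 15 (⋆).** *For every $0<\eta<1/2$, there is a class of solvable tasks with the single operator type $\{\text{test }1,\text{set }1\}$ and acyclic causal graphs of bounded degree such that:*

1. *an optimal plan, the operators in some optimal plan, and the operators in all optimal plans are computable in linear time;*
2. *every optimal plan can be rearranged into three parallel steps, and the operator sets of optimal plans are the models of a d-DNNF computable in linear time;*
3. *unless NP = RP, there is no FPRAS for $Z(\Pi)$ on this class, and no algorithm as in item 2 or item 3 of Theorem 3(b).*

## 6 Beyond Optimal Plans

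We now count $\mathrm{Plans}_\ell(\Pi)$, with $\ell$ given in unary. *Counting exact matchings* asks for the number of perfect matchings with exactly $k$ red edges in a graph with red and blue edges. To our knowledge, it is open whether this problem has an FPRAS, even on bipartite graphs.

**Theorem 16 (⋆).** *Consider the problem of computing $|\mathrm{Plans}_\ell(\Pi)|$ on $\Gamma$-tasks.*

1. *If $\Gamma$ is toggling, has no set roles, and all flips in its two-flip types write the same value, then there is an FPRAS.*
2. *For every other toggling $\Gamma$ without set roles, an FPRAS for exact matchings in general graphs yields an FPRAS for the problem. An FPRAS for the problem in turn yields one for exact matchings in bipartite graphs.*
3. *If $\Gamma$ is neither toggling nor covering, there is no FPRAS unless NP = RP.*

A covering $\Gamma$ without set roles is toggling, so these cases include every $\Gamma$ without set roles. With set roles, some covering types become hard once longer plans are admitted.

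**Proposition 17 (⋆).** *If $\Gamma$ contains $\{\text{flip }1,\text{set }1\}$, then $|\mathrm{Plans}_\ell(\Pi)|$ has no FPRAS on $\Gamma$-tasks unless NP = RP.*

## 7 Discussion: Consequences for Plan Reasoning

Toggling tasks include moving indistinguishable agents on a directed graph, one move at a time and with the fewest moves. Theorem 3 thus provides nearly unbiased optimal plans for this problem in polynomial time. When the goal specifies all final positions, the parity variable is unnecessary and the graphs $H(w,s)$ are bipartite, so the algorithm of Jerrum et al. [2004] suffices.

Facets are the operators that occur in some but not all plans. Theorem 15 shows that knowing all of them need not help to tell whether an operator occurs in less than 1% or more than 99% of the optimal plans.

Speck et al. [2025] ask how their framework extends to parallel encodings, whose models no longer correspond one-to-one to plans. By Theorem 15, no general polynomial-time postprocessing recovers the uniform distribution on sequential plans from a compiled set of parallel plans, even approximately, unless NP = RP.

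## 8 Conclusion and Future Work

We classified approximate counting, sampling, and probability reasoning for optimal plans over all sets of propositional operator types. The three problems share one tractability boundary.

For general length bounds, the classification is incomplete. It leaves open the status of exact matchings, as well as some toggling and covering sets of types with set roles. Operator costs, larger variable domains, and conditional effects are not treated. Our polynomial running times are large, and finding practical samplers for the two classes is a natural next step.

## A Additional Preliminaries

**Matchings.** Maximum-weight matchings and minimum-weight perfect matchings are computable in polynomial time [Edmonds, 1965]. For self-reducible problems, an FPRAS exists if and only if an almost uniform sampler does [Jerrum et al., 1986]. We also use two further results.

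- **(M1)** The number of perfect matchings of a simple graph has an FPRAS [OpenAI, 2026; Liu and Meng, 2026, Theorem 1.1].
- **(M2)** For every loopless multigraph, the polynomial $\sum_M\prod_{v\text{ unmatched by }M}z_v$, summed over all matchings, is nonzero whenever all $z_v$ have positive real part [Heilmann and Lieb, 1972].

Fact (M1) extends to multigraphs by replacing each edge with a path of three edges. By self-reducibility, it also gives an almost uniform sampler. An edge of multiplicity $2^\kappa$ can be simulated by a path of $2\kappa+1$ edges in which $\kappa$ of the odd-numbered edges are doubled.

**Lorentzian Polynomials.** A homogeneous polynomial with nonnegative coefficients is *Lorentzian* if it and all its iterated partial derivatives are zero or log-concave on the positive orthant [Brändén and Huh, 2020, Theorem 2.30]. Let $\mathsf N$ be the linear map $\xi^d\mapsto\xi^d/d!$.

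- **(L1)** A homogeneous polynomial with nonnegative coefficients is Lorentzian if it is nonzero whenever all variables have positive real part. Substituting nonnegative linear forms for the variables preserves the Lorentzian property [Brändén and Huh, 2020, Proposition 2.2 and Theorem 2.10].
- **(L2)** If $\mathsf Nf$ and $\mathsf Ng$ are Lorentzian, then so are $\mathsf N(fg)$ and $\mathsf Nf'$, where $f'$ arises from $f$ by identifying two variables [Brändén et al., 2023, Proposition 4.6 and Lemma 4.8].
- **(L3)** The *polarization* of a polynomial of degree $D$ replaces each $\xi_x^j$ by the $j$-th elementary symmetric polynomial in $D$ new variables belonging to $x$, divided by $\binom Dj$. It preserves the Lorentzian property [Brändén and Huh, 2020, Proposition 3.1].
- **(L4)** Let $\mu$ be a distribution on $D$-element sets whose generating polynomial is Lorentzian. The *down-up walk* removes a uniformly random element and then adds an element with probability proportional to $\mu$ of the resulting set. Started at $S$, it is within total variation distance $\varepsilon$ of $\mu$ after $\lceil D\log(1/(\varepsilon\mu(S)))\rceil$ steps [Anari et al., 2019, Theorem 1.1].

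**Hard Problems.** Three-dimensional matching and minimum vertex cover are NP-hard [Karp, 1972]. For some $\gamma>0$, approximating the minimum vertex cover size of cubic graphs within a factor $1+\gamma$ is NP-hard [Alimonti and Kann, 2000]. Recall that NP ⊆ BPP implies NP = RP.

## B Omitted Proofs

### B.1 Toggling Operators

**Proof of Lemma 5.** Fix a set $J$ of positions. For a variable $a$, let $j_1<\dots<j_k$ be the indices of the ports of $J$ on its wire. The subword leads from $\mathcal I$ to $s$ exactly if, for every $a$:

- the flips of $a$ alternate and start away from $\mathcal I(a)$, that is, $j_i\equiv i\pmod 2$ for all $i$; and
- $k$ is odd exactly if $s(a)\ne\mathcal I(a)$, that is, $k$ has the parity of the number of vertices on the wire in $H(w,s)$.

Together, these conditions say that deleting the ports cuts the wire into paths with even numbers of vertices. A path has exactly one perfect matching if its number of vertices is even, and none otherwise. ∎

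**Proof of Lemma 6.** *(Upper bound):* Pass to the paired task, which has $n+1$ variables. Let $w$ be an optimal plan of length $L$, with states $s_0,\dots,s_L$. Form a skew-symmetric matrix $\Lambda$ indexed by the vertices of $H(w)$. Above the diagonal, its entry is 1 for a wire edge, an indeterminate $t_i$ for $e_i$, and 0 otherwise.

Let $f_j$ be the Pfaffian of the principal submatrix on $H(w,s_j)$. By Lemma 5,
$$f_j=\sum_J\pm\prod_{i\in J}t_i,$$
where $J$ ranges over the position sets leading from $s_0$ to $s_j$. Different sets give different monomials, so nothing cancels.

Order monomials lexicographically, comparing the exponents of $t_L$ first, then those of $t_{L-1}$, and so on. Every $J$ in the sum has $|J|\ge j$, because $w$ is optimal. Hence $J=\{1,\dots,j\}$ or $J$ contains an index above $j$. The least monomial of $f_j$ is therefore $t_1\cdots t_j$. In particular, $f_0\neq0$.

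The polynomial $f_0$ is the Pfaffian of the block of $\Lambda$ on all non-terminals. The Schur complement $S$ of this block is a skew-symmetric matrix indexed by the $n+1$ terminals. By the Schur complement formula for Pfaffians, $f_j/f_0$ is, up to sign, the Pfaffian of a principal submatrix of $S$. So $f_1/f_0,\dots,f_L/f_0$ lie in a field generated over $\mathbb Q$ by $\binom{n+1}2$ elements.

Suppose $L>\binom{n+1}2$. Then these ratios are algebraically dependent. Clearing denominators gives a nonzero homogeneous polynomial $\Phi$ over $\mathbb Q$ with $\Phi(f_0,\dots,f_L)=0$. In the least monomial of $\prod_j f_j^{k_j}$, the exponent of $t_i$ is $k_i+\dots+k_L$. These exponents and the degree of $\Phi$ determine $k_0,\dots,k_L$. Different terms of $\Phi$ thus have different least monomials, and the least of these cannot cancel. This is a contradiction.

*(Tightness):* Let $a_1,\dots,a_n$ start at 0 and have goal 1. One operator flips $a_1$ to 1. For each $i<n$, another flips $a_i$ to 0 and $a_{i+1}$ to 1. The task is solvable by filling $a_n,\dots,a_1$ in this order, and every step increases $\sum_i i\cdot s(a_i)$ by exactly one. ∎

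**Proof of Theorem 7.** Work with the paired task. We first reduce to a single target state. Build a word $C$ with two auxiliary letters for each variable $a\neq p$ without a goal. Both flip $a$ to 0; one flips $p$ to 0 and the other flips $p$ to 1. Let $s^*$ agree with $\mathcal G$, be 0 on these variables, and have the value of $p$ that makes its Hamming distance from $\mathcal I$ even.

Every reachable state $s$ has even distance from $\mathcal I$. If $s$ is a goal state, exactly one subword of $C$ leads from $s$ to $s^*$: for each of these variables with value 1, it uses the one applicable letter. If $s$ is not a goal state, no subword does.

Let $W$ list all operators once, and put $w=W^TC$. Color the operator edges of $W^T$ red. Let $Y_j$ be the number of perfect matchings of $H(w,s^*)$ with $j$ red edges. By Lemma 5, $Y_j$ counts the occurrences of plans of length $j$ as subwords of $W^T$.

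An occurrence of a given plan is determined by the weakly increasing sequence of copies of $W$ that it uses, and every strictly increasing sequence is possible. So each plan occurs between $\binom Tj$ and $\binom{T+j-1}j$ times. For $T>j$, this gives
$$\#\{\text{plans of length }j\}\ \le\ Y_j\Big/\binom Tj\ \le\ e^{j^2/(T-j)}\,\#\{\text{plans of length }j\}.\tag{1}$$

Let $B$ be the bound of Lemma 6, and choose an integer $T>B+B^2/\varepsilon$ of polynomial size. Then $L=L(\Pi)$ is the least number of red edges in a perfect matching, or $\infty$ if there is none. We compute it in polynomial time. If it is finite, $Y_L/\binom TL$ is within a factor $e^\varepsilon$ of $Z(\Pi)$ by (1).

It remains to approximate $Y_L$. Let the graph have $2h$ vertices, and give every non-red edge multiplicity $2^\kappa$. The number of perfect matchings becomes $\sum_j Y_j2^{\kappa(h-j)}$. Since $\sum_jY_j\le2^{|w|}$, dividing by $2^{\kappa(h-L)}$ gives a number between $Y_L\geq 1$ and $Y_L+2^{|w|-\kappa}$. Take $\kappa=|w|+\lceil\log_2(1/\varepsilon)\rceil$, apply (M1), and rescale $\varepsilon$. ∎

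### B.2 Covering Operators

**Proof of Lemma 9.** *(Plans give covers):* Each step of an optimal plan is the first write of some variable of $R$, since deleting any other step leaves a plan. The steps that are first writes of two such variables form a matching $M$. For unmatched $y$, the first write of $y$ is not the first write of another variable of $R$. It therefore flips none and is an option of $y$. Each variable is flipped at most once, so we obtain a cover. The plan has length $|R|-|M|$.

*(Covers give skeletons):* Augmenting paths turn $M$ into a maximum matching while keeping matched vertices matched. Drop the options of newly matched vertices.

*(Skeletons give plans):* In a skeleton, no edge of $G$ joins two unmatched vertices. So every anchor in $R$ of a chosen option is matched, and the skeleton consists of $|R|-\nu$ distinct operators. Each unmatched $y\in R$ is written only by its own option. In a valid ordering, each variable with a leader is first written by that leader. Shared options do not flip their anchors. Hence all flips are first writes, and the ordering is a plan whose first writes recover the skeleton.

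It follows that a solvable task has $L=|R|-\nu$. The cover of an optimal plan is therefore a skeleton, and the plan is a valid ordering of it. This proves the bijection.

*(Counting):* For each $x$ with a leader and $\beta_x\ge1$, form a *group* from the leader and the $\beta_x$ shared options. The groups are disjoint. Indeed, an option has only one anchor. If an edge $xx'\in M$ led two groups, there would be unmatched $y\ne y'$ with options anchored at $x$ and $x'$, and $y,x,x',y'$ would be an augmenting path.

In a uniformly random ordering, each leader comes first in its group with probability $1/(\beta_x+1)$, independently across groups. The product of these probabilities is $\beta!/d!$.

*(Algorithm):* Let $G^+$ be $G$ together with the vertices $F$ and an edge $yx$ for every exclusive option of $y$ with anchor $x$. A cover exists exactly if $G^+$ has a matching that matches every $y\in R$ without a shared option. This is a maximum-weight matching problem. We then augment as above. ∎

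**Proof of Lemma 11.** Start from $G$. Add $d_x-1$ new vertices, called *slots*, for each $x\in R$, and $d_x$ slots for each other $x\in X$. For every shared option of $y$ with anchor $x$, add an edge from $y$ to each slot of $x$. For every exclusive option, add an edge only to the first slot of $x$, if there is one.

There are $D-|R|=|R|-2\nu$ slots. A perfect matching therefore uses exactly $\nu$ edges of $G$ and selects an option for every other vertex of $R$, with at most one exclusive option per anchor. This is a skeleton with load $d$. Conversely, given such a skeleton, each exclusive option must take the first slot of its anchor. The shared options at $x$ fill the remaining slots in $\beta_x!$ ways. ∎

**Proof of Lemma 12.** Apply (M2) to the graph $G^+$ from the proof of Lemma 9. Substitute $z_x=1/u_x$ for $x\in F$ and multiply by $\prod_{x\in F}u_x$. Inversion preserves the open right half-plane, so
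$$h(z,u)=\sum_{M^+}\ \prod_{y\in R\text{ unmatched}}z_y\prod_{x\in F\text{ matched}}u_x$$
is nonzero whenever all variables have positive real part. Here $M^+$ ranges over the matchings of $G^+$.

If $M^+$ contains $k$ edges of $G$, its monomial has degree $|R|-2k$. The lowest homogeneous part $h_0$ of $h$ thus has degree $r=|R|-2\nu$ and collects the matchings with $k=\nu$. It is the locally uniform limit of $t^{-r}h(tz,tu)$ as $t\downarrow0$, and it is not identically zero. By Hurwitz's theorem, $h_0$ has no zero in the same region. By (L1), it is Lorentzian.

Now replace each $z_y$ by the sum, over the shared options of $y$, of the variable $\xi_x$ of the option's anchor $x$. By (L1), the result is Lorentzian. It equals
$$\sum_{\text{skeletons}}\xi^\beta u^\chi=\mathsf N\Big(\sum_{\text{skeletons}}\beta!\,\xi^\beta u^\chi\Big),$$
where $\chi\in\{0,1\}^F$ marks the variables of $F$ that have a leader. Inside the parentheses, identify $u_x$ with $\xi_x$ for each $x\in F$, and multiply by $\prod_{x\in R}\xi_x$. This gives $\sum_d q(d)\xi^d$. By (L2), its image under $\mathsf N$ is Lorentzian. ∎

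**Proof of Theorem 13.** If $R=\emptyset$, output the empty plan. Otherwise, consider the following walk on loads, where $\mathbf 1_x$ denotes a unit vector.

1. From $d$, choose $x$ with probability $d_x/D$, and let $c=d-\mathbf 1_x$.
2. Move to $c+\mathbf 1_{x'}$, choosing $x'\in X$ with probability proportional to $q(c+\mathbf 1_{x'})$.

*(Mixing):* Polarize the polynomial of Lemma 12. By (L3), we obtain a distribution $\mu$ on $D$-element subsets of $X\times\{1,\dots,D\}$ with a Lorentzian generating polynomial. Say that a set has *profile* $d$ if it contains $d_x$ copies of each $x$. Such a set has probability proportional to $q(d)\prod_x(D-d_x)!$. The profile $d$ has total probability proportional to $q(d)/d!$.

The down step of the down-up walk acts on profiles as step 1. From profile $c$, the up step can add any of $D-c_{x'}$ copies of $x'$. Their total weight is $q(c+\mathbf 1_{x'})\prod_x(D-c_x)!$, so the up step acts as step 2.

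Start at the load of the skeleton found in Lemma 9. A set with this profile has probability at least $2^{-D|X|}/Z(\Pi)$, and $Z(\Pi)\le|\mathcal O|^L$. By (L4), after polynomially many steps, say $\tau$, the load is within distance $\varepsilon/3$ of the distribution proportional to $q(d)/d!$.

*(Implementation):* A step needs at most $|X|$ values of $q$. A value is zero if a coordinate in $R$ is zero. Otherwise, we use Lemma 11 to test exactly whether it is zero, and (M1) to approximate it. With relative error and failure probability $\varepsilon'$ per value, the distribution of the walk changes by $O(\tau|X|\varepsilon')$. An inverse polynomial $\varepsilon'$ makes this at most $\varepsilon/3$.

Given the final load $d$, sample a perfect matching of $G_d$ within distance $\varepsilon/3$ of uniform, and read off its skeleton. Order the skeleton's operators uniformly at random, and then swap each leader into the earliest position of its group. The groups are disjoint, so this is a uniformly random valid ordering.

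Without the three errors, each optimal plan would be output with probability
$$\frac{L!\,q(d)}{d!\,Z(\Pi)}\cdot\frac{\beta!}{q(d)}\cdot\frac{d!}{L!\,\beta!}=\frac1{Z(\Pi)}.$$
The total error is at most $\varepsilon$. ∎

### B.3 The Dichotomy

**Proof of Lemma 14.** Given a sampler, return the frequency of $o$ in sufficiently many samples.

Now suppose we have the counting algorithm. It recognizes unsolvable tasks, because it must return 0 exactly on those. Let $\Pi$ be short and solvable with $m$ operators, so $L=L(\Pi)\le m$. The disjoint union $\Pi^k$ of $k$ copies satisfies
$$Z(\Pi^k)=Z(\Pi)^k\,\frac{(kL)!}{(L!)^k}.\tag{2}$$
Obtain $\Pi_+$ by adding an applicable operator, of a type in $\Gamma$, on fresh variables, and making one of its effects an initially false goal. Then $L(\Pi_+)=L+1$ and $Z(\Pi_+)=(L+1)Z(\Pi)$.

Take $k=\lceil((m+1)/\varepsilon)^{1/\eta}\rceil$. Running the algorithm and taking $k$-th roots approximates $Z(\Pi^k)^{1/k}$ and $Z(\Pi_+^k)^{1/k}$ within a factor $2^\varepsilon$. By (2), the second number divided by the first is
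$$g(L)=\Big(\prod_{i=1}^k(kL+i)\Big)^{1/k}.$$
Since $g(j+1)/g(j)\ge1+1/(j+1)$, choosing $\varepsilon\le1/(10(m+2))$ determines $L$. Equation (2) then gives $Z(\Pi)$ within a factor $2^\varepsilon$.

Do the same for the task $\Pi-o$ without $o$. If $L(\Pi-o)>L$, then $\mathbb P[\Pi,o]=1$. Otherwise, $\mathbb P[\Pi,o]=1-Z(\Pi-o)/Z(\Pi)$, which we obtain within additive error $O(\varepsilon)$. ∎

**Proof of Theorem 3.** *(Tractability):* By Lemma 6, Theorem 7, and Lemma 9, $L(\Pi)$ is computable in polynomial time and is polynomially bounded when finite. A nonempty optimal plan consists of an operator that decreases $L$ by one, followed by an optimal plan from the successor state. Changing the initial state gives another $\Gamma$-task, so the problem is self-reducible. Theorems 7 and 13 therefore yield both an FPRAS and a sampler for each class. Evaluating $Q$ on $O(\varepsilon^{-2})$ samples estimates $\mathbb P[\Pi,Q]$.

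*(Hardness):* By Lemma 14, it suffices to rule out, for every $\eta$, an estimator with error $1/2-\eta$ on short solvable $\Gamma$-tasks. Assume that one exists. We use two devices.

*Padding.* We describe *core* operators that use only some roles of a type in $\Gamma$. Each remaining role is placed on a fresh private variable with no goal, whose initial value satisfies the precondition, if any. Every plan of the padded task is a core plan, and every core plan without repetitions is a plan of the padded task. So if the core task is short, the padded task is short and has the same optimal plans, also after deleting operators.

*Pruning.* Suppose no optimal plan contains both $o$ and $o'$. Estimate $\mathbb P[\Pi,o]$. If the estimate is at least $1/2$, delete $o'$; otherwise, delete $o$. In either case, at least an $\eta$-fraction of the optimal plans survives. In particular, $L$ does not change.

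If $\Gamma$ is neither toggling nor covering, one of three cases applies.

*Case 1: Some type has at least three writes.* Let three of them write $b_1,b_2,b_3$. Take an instance of three-dimensional matching with parts of size $h$. Each element of part $i$ is a variable with initial value $1-b_i$ and goal $b_i$. Each triple is an operator that writes its elements. Repeating an operator never changes the state, so the task is short.

If a perfect three-dimensional matching exists, then $L=h$ and no optimal plan contains two intersecting triples. Prune until the remaining triples are disjoint. They then form a perfect three-dimensional matching, which we can verify. Thus NP = RP.

*Case 2: Some type tests a value $b$.* The type also writes some value $c$. Take a cubic graph $(V,E)$ with minimum vertex cover size $k$, so $|E|\le3k$. For a constant $K$, build a layered directed graph with the arcs
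$$r_v\to v\quad(v\in V),\qquad v\to e\quad(v\in e\in E),\qquad e\to(e,i)\quad(e\in E,\ 1\le i<K).$$
Its nodes are the variables. The roots $r_v$ have initial value $b$ and no goal. The other $n$ nodes have initial value $1-c$ and goal $c$. For each arc $x\to y$, an operator tests $x$ for $b$ and writes $c$ to $y$. As in Case 1, the task is short.

A plan of length $n$ chooses one incoming arc for each non-root. This amounts to a map $\varphi:E\to V$ with $\varphi(e)\in e$, and it defines a forest on the non-roots. If $b=c$, every parent must be written before its children. If $b\ne c$, it must be written after them. Such orderings exist, so $L=n$.

In both cases, the hook length formula for forests gives the number of orderings as $n!$ divided by the product of all subtree sizes. This number is $n!\,K^{-|E|}\,\omega(\varphi)$, where
$$\omega(\varphi)=\prod_{v\in V}\frac1{1+K|\varphi^{-1}(v)|},\qquad(4K)^{-|\varphi(E)|}\le\omega(\varphi)\le K^{-|\varphi(E)|}.\tag{3}$$
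Every image $\varphi(E)$ is a vertex cover, and some image has size $k$.

For each edge $e$, prune one of the two operators that write $e$. A single map $\varphi$ remains, and it carries at least an $\eta^{|E|}$-fraction of the original optimal plans. By (3),
$$K^{-|\varphi(E)|}\ge\eta^{3k}(4K)^{-k},\qquad\text{so}\qquad|\varphi(E)|\le k\Big(1+\frac{\log(4/\eta^3)}{\log K}\Big).$$
For a sufficiently large constant $K$, this approximates vertex cover within $1+\gamma$. Thus NP = RP.

*Case 3: All types have no tests and at most two writes.* Since $\Gamma$ is not toggling, some type sets a value $b$ and has a second write, of a value $c$. Since $\Gamma$ is not covering, some type writes $1-b$.

Take a graph $(V,E)$. Each $v\in V$ is a variable with initial value and goal $1-b$. Each $e\in E$ is a variable with initial value $1-c$ and goal $c$. For $v\in e$, operator $o_{v,e}$ sets $v$ to $b$ and writes $c$ to $e$. For each $v$, a *reset* operator writes $1-b$ to $v$.

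A plan needs an operator for every edge and a reset for every vertex that it sets. From any plan, we obtain another by keeping one of its operators per edge and then resetting, once each, the vertices that these operators set. Optimal plans therefore contain exactly one operator per edge and repeat no operator. This remains true after deletions, so the task is short.

It also follows that $L$ is $|E|$ plus the minimum vertex cover size. Prune one operator per edge. Since $L$ is preserved, the endpoints of the remaining operators form a minimum vertex cover. Thus NP = RP. ∎

**Proof of Theorem 15.** Take the tasks of Case 2 with $b=c=1$, with sets as writes, and with $K$ chosen for $\eta/2$. Include all tasks obtained by deleting at most one of the two operators that write each $e\in E$. The causal graph is a subgraph of the layered graph, which is acyclic and has bounded degree.

The operator sets of optimal plans contain exactly one operator from each remaining pair $\{o,o'\}$, and all operators outside these pairs. This gives item 1. The three layers of arcs give three parallel steps. For the d-DNNF, conjoin the unpaired operators and the formulas $(o\wedge\neg o')\vee(\neg o\wedge o')$ for the pairs. This gives item 2.

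The reduction of Case 2 stays in this class and only estimates the probabilities of paired operators. A sampler provides these estimates with error $1/2-\eta/2$. So does an FPRAS, because $\mathbb P[\Pi,o]=Z(\Pi-o')/Z(\Pi)$. This gives item 3. ∎

### B.4 Beyond Optimal Plans

**Proof of Theorem 16.** *(Item 1):* By symmetry, assume that two-flip operators write 1. Build the wires and ports for $w=W^T$, without a parity variable, and add operator edges only for two-flip letters. Delete the terminal of $a$ if $\mathcal G(a)=\mathcal I(a)$.

Call the ports of single flips and the terminals of variables without a goal *optional*. By the argument for Lemma 5, the subwords that are plans correspond bijectively to the matchings that cover all non-optional vertices. An unmatched port means that its letter is used. An unmatched terminal means that its variable ends at its initial value.

Split the optional vertices into four classes: ports of flips to 1, ports of flips to 0, terminals with initial value 0, and terminals with initial value 1. Let $k_1,\dots,k_4$ be the numbers of unmatched vertices in these classes. Then $k_3$ and $k_4$ determine the net change $\Delta$ in the number of true variables. The number $k_0$ of two-flip steps satisfies $2k_0+k_1-k_2=\Delta$. So the four numbers determine the length of the plan.

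For each of the polynomially many tuples, add $k_i$ new vertices adjacent to all of class $i$. The number of perfect matchings is then $k_1!\cdots k_4!$ times the number of matchings with that tuple. Apply (M1), group the tuples by length, and use (1) for each $j\le\ell$, with $T>\ell+\ell^2/\varepsilon$.

*(Item 2, upper bound):* Without set roles, pairing preserves plans of all lengths. The numbers $Y_j$ in the proof of Theorem 7 count exact matchings. Use (1) for each $j\le\ell$, again with $T>\ell+\ell^2/\varepsilon$.

*(Item 2, lower bound):* Here $\Gamma$ contains {flip 0, flip 1}, or both {flip 0, flip 0} and {flip 1, flip 1}. Consider the first case. Take a red and blue bipartite graph with sides $U,V$ of size $h\ge1$. Let $N_k$ count its perfect matchings with $k$ red edges.

Fix an integer $c\ge2$. Replace each blue edge $uv$, with $u\in U$, by a directed path of $c$ arcs from $u$ to $v$. Replace each red edge by $c+1$ new layers of two nodes, placed between $u$ and $v$, with all arcs between consecutive layers. A red edge thus has $2^{c+1}$ routes of length $c+2$.

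The nodes are the variables, and each arc is an operator that flips its tail to 0 and its head to 1. Initially exactly $U$ is true, and the goal requires $V$ to be true. A plan chooses a perfect matching, a route for each of its edges, and any interleaving of these disjoint routes. A matching with $k$ red edges therefore gives
$$\lambda_k=2^{(c+1)k}\,\frac{(hc+2k)!}{(c!)^{h-k}\,((c+2)!)^k}$$
plans, all of length $hc+2k$. Since $\lambda_k\ge2^{c+1}\lambda_{k-1}$,
$$N_k\le|\mathrm{Plans}_{hc+2k}(\Pi)|/\lambda_k\le N_k+h!/2^{c+1}.$$
A polynomially large $c$ makes the last term at most $\varepsilon/10$. Rounding estimates below $1/2$ to zero gives an FPRAS for $N_k$.

In the second case, complement all variables at odd distance from $U$. Every arc joins nodes of opposite parity, so every operator now flips two variables to the same value.

*(Item 3):* On a short solvable task, an FPRAS finds $L$ as the first $\ell\le|\mathcal O|$ with a nonzero count. It then estimates $\mathbb P[\Pi,o]=1-|\mathrm{Plans}_L(\Pi-o)|/|\mathrm{Plans}_L(\Pi)|$. By the proof of Theorem 3(b), NP = RP. ∎

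**Proof of Proposition 17.** Use the layered graph of Case 2, with $n$ non-roots and $m$ arcs. Roots start at 1. The other nodes start at 0 and have goal 1. The operator of an arc $x\to y$ sets $x$ to 1 and flips $y$ to 1.

Let $a_j$ count the plans of length exactly $j$. No variable is flipped twice, so $a_j=0$ for $j>n$. Plans of length $n$ flip every non-root, parents before children. Hence $a_n=n!\,K^{-|E|}\sum_\varphi\omega(\varphi)$.

Consider a plan of length $j<n$. Choose a non-root $y$ of least depth that is never flipped, and a path from a root to $y$. The path has at most two inner nodes, and the plan flips all of them. Delete the steps that flip them, and prepend the operators of the path.

All flips are still first writes. The deleted steps wrote only roots and nodes of smaller depth than $y$, and the latter are all still flipped. So we obtain a plan of length $j+1$. The original plan is determined by the new plan, the length of the path, and the deleted operators with their positions. Thus $a_j\le\rho\,a_{j+1}$, where $\rho=3(mn)^2$.

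Add $N=2\rho n$ operators of the same type on fresh variables, each with a goal that forces it to occur exactly once. The resulting task has
$$|\mathrm{Plans}_{n+N}|=\sum_{j\le n}a_j\,\frac{(N+j)!}{j!}.$$
Each term is at most half the next, so the sum is within a factor 2 of its last term. An FPRAS would therefore give $\sum_\varphi\omega(\varphi)$ within a factor 4.

By (3) and $2^{|E|}\le8^k$, this sum lies between $(4K)^{-k}$ and $(K/8)^{-k}$. Since $k\ge1$, the negative logarithm of the estimate lies between $k\log(K/32)$ and $k\log(16K)$. For a sufficiently large constant $K$, this approximates $k$ within $1+\gamma$. Thus NP = RP. ∎
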